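# Matching Bounds on the Number of Hidden Neurons for a Given Set of Quantized Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines, within a constant factor, how many hidden neurons a perceptron with one hidden layer needs to realize all dichotomies of a *given* input set. Let $S$ be any $k$-element subset of $\{0,\dots,q\}^n$, where $q$ is fixed and $k$ is at least quasi-polynomial in $n$. Let $\rho$ be the largest ratio of cardinality to affine rank among the subsets of $S$. The required number of neurons is shown to be $\Theta(\rho/\log k)$. No general position, randomness, or symmetry is assumed, and the answer is the same for signum, rectified linear, and logistic neurons. For real inputs whose largest and smallest distances have ratio $\Delta$, it is shown that $O(k/\log(2+k/\Delta))$ neurons suffice. This is optimal in fixed dimension whenever $\Delta\le k^{1-\gamma}$ for a fixed $\gamma>0$.

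## I. INTRODUCTION

The designer of a multilayer perceptron (MLP) usually has a particular training set in hand, and wants to know "*how many hidden neurons does this set require?*". Huang and Huang [1] raised this question for one hidden layer of signum neurons. They showed that $k-1$ neurons suffice for any $k$ inputs and that collinear inputs need all of them. For dichotomies of inputs in general position in $E^n$, about $k/n$ neurons suffice [2], [3]. To cover the cases in between, [1] decomposed the input set into subsets lying in linear varieties. That method gives upper bounds, but no matching lower bounds.

There is also a gap of a different kind. Counting dichotomies gives a lower bound of order only $k/(n\log k)$ [4]–[6]. The logarithm is known to be attainable on specially constructed real inputs [7], and on specially constructed binary inputs with more layers [8]. Those constructions do not say what happens on a set that the designer cannot choose. More recent work treats other activation functions on generic inputs [9], [10], deeper networks on separated inputs [11], [12], and upper bounds for a given labeling with two hidden layers [13]. For one hidden layer of signum neurons on unrestricted inputs, the bound quoted in [12] is still that of [1].

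This paper closes both gaps for quantized inputs, including the input sets of partially specified switching functions. For fixed $q$ and *every* $k$-element set $S\subseteq\{0,\dots,q\}^n$ with $\ln k\ge C\ln^4((n+1)q)$, the number of hidden neurons needed for arbitrary dichotomies is

$$\Theta\left(\frac{1}{\log k}\,\max_{V}\frac{|S\cap V|}{1+\dim V}\right), \qquad (1)$$

where $V$ ranges over the linear varieties of $E^n$. Thus counting inside the most crowded variety is the only obstruction. To our knowledge, no such characterization has been published before.

Section II gives the lower bound, which is the classical counting argument. To match it, a neuron acting on a variety of dimension $r$ must account for about $r\log k$ inputs, although its hyperplane can be passed through only about $r$ prescribed ones. Moreover, the labels may be chosen adversarially. Section III deals with these difficulties by deleting inputs at random and bounding the expected cost of restoring one input.

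Section IV applies this method to separated real inputs. Section V contains the geometry needed for quantized inputs, where all crowded varieties have to be served by the same neurons. Section VI proves (1). Section VII concludes by restating the result as a formula for the capacity of a fixed size MLP on a given set.

## II. A LOWER BOUND FOR A GIVEN INPUT SET

Let $S$ be a $k$-element subset of $E^n$, $k\ge2$. An input $x$ is identified with the vector $(1,x)\in E^d$, where $d=n+1$. Distinct inputs are therefore never parallel. The rank $r(A)$ of $A\subseteq S$ is the dimension of the span of these vectors. For weights $y_x$, write $y(A)=\sum_{x\in A}y_x$. Constants in $O(\cdot)$ are absolute unless a parameter is said to be fixed.

An MLP with $m$ hidden neurons computes

$$F(x)=c_0+\sum_{i=1}^m c_i\,\mathrm{sgn}(w_i\cdot x),$$

where $\mathrm{sgn}\,t$ is $1$ for $t>0$ and $-1$ otherwise. It *realizes* a dichotomy $f:S\to\{-1,1\}$ on $A\subseteq S$ if $f(x)F(x)>0$ for all $x\in A$. Let $h(A,f)$ be the least $m$ for which this is possible.

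*Definition 1:* The *required size* and the *density* of $S$ are

$$m(S)=\max_f h(S,f),\qquad \rho(S)=\max_{\varnothing\ne A\subseteq S}\frac{|A|}{r(A)}.$$

Note that $\rho(S)\ge k/d$. By Edmonds' theorem [14], $\lceil\rho(S)\rceil$ is the least number of affinely independent sets into which $S$ can be partitioned. It can be computed in polynomial time [15].

*Theorem 1:* For every $S$, $m(S)\ge\rho(S)/(3\log_2 2k)$.

*Proof:* Let $A$ attain the density, and put $t=|A|$, $r=r(A)$, and $m=m(S)\ge1$. By the function-counting theorem [4], $t$ vectors of rank at most $r$ have at most $2\sum_{i<r}\binom{t-1}{i}\le(2k)^r$ linear dichotomies. Hence the hidden layer has at most $(2k)^{mr}$ output patterns on $A$. For each of them, the output neuron produces at most $(2k)^{m+1}$ dichotomies. So $2^t\le(2k)^{3mr}$. ∇∇

*Remark:* This bound is not always tight. Label the vertices of a regular $k$-gon alternately, with $k\geq4$ even. Every side must be cut by a hidden neuron, and a line cuts at most two sides. So $m(S)\ge k/2$, whereas $\rho(S)=k/3$. General position therefore does not imply a logarithmic saving.

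## III. THE MARGINAL COST OF AN INPUT

Fix a dichotomy $f$ and write $h(A)=h(A,f)$.

*Definition 2:* A *wedge* of $X\subseteq S$ is a set

$$W=\{x\in X:G(x)\neq0\},\qquad G(x)=\mathrm{sgn}(w\cdot x)-\mathrm{sgn}(w'\cdot x).$$

Its parts $W^+$ and $W^-$ consist of the elements with $fG>0$ and $fG<0$, respectively.

A wedge of a section $\{x\in X:w_0\cdot x=0\}$ is also a wedge of $X$: replace $w,w'$ by $w_0+tw$, $w_0+tw'$ for small $t>0$. In particular, every single element is a wedge. The first lemma is the usual step of sequential constructions, as in [16].

*Lemma 1:* If $W$ is a wedge of $X$ and $A\subseteq X$, then $h(A\setminus W^-)$ and $h(A\setminus W^+)$ are both at most $h(A\setminus W)+2$. In particular, $0\le h(A)-h(A\setminus\{x\})\le2$.

*Proof:* Take an MLP that realizes $f$ on $A\setminus W$. Adding a multiple of $G$ does not change its output there. A large positive multiple makes it correct on $W^+$, and a large negative multiple makes it correct on $W^-$. ∇∇

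For $p\in[0,1]^S$, let $R$ contain each $x$ independently with probability $p_x$. Define

$$H(p)=\mathbb E\,h(S\setminus R),\qquad \mu_x=-\partial H/\partial p_x .$$

The function $H$ is affine in each coordinate, and $0\le\mu_x\le2$ by Lemma 1. Call $\mu_x$ the *marginal cost* of $x$.

The next lemma bounds the total marginal cost of a well spread random wedge by a constant, whatever the labels are. Planting a random set and taking a second moment is an idea also used in proofs of the spread lemma [17].

*Lemma 2:* Let all $p_x>0$, and let $W$ be a random wedge of $X=\{x:p_x<1\}$. Suppose that

$$\chi:=\sum_{A\subseteq X,\ |A|\ge2}\Pr(A\subseteq W)^2\prod_{x\in A}\left(\frac1{p_x}-1\right)\le\frac1k. \qquad (2)$$

Then

$$\mathbb E\sum_{x\in W}(1-p_x)\mu_x\le8. \qquad (3)$$

*Proof:* Take $W$ independent of $R$, and put $\Phi(R)=h(S\setminus R)$. One element changes $\Phi$ by at most 2, so the Efron–Stein inequality gives $\mathrm{Var}\,\Phi\le\sum_x4p_x(1-p_x)\le k$.

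Let $\zeta_x=\mathbf 1[x\in R]/p_x-1$. These variables are independent, with mean zero and variance $1/p_x-1$. Also $\mathbb E[\Phi\zeta_x]=-(1-p_x)\mu_x$.

Let $V$ be one of $W,W^+,W^-$. The law of $R\cup V$ has the following density with respect to the law of $R$:

$$\mathbb E_V\prod_{x\in V}(1+\zeta_x)=\sum_{A}\Pr(A\subseteq V)\prod_{x\in A}\zeta_x .$$

The terms are orthogonal. Those with $|A|\ge2$ have a sum with mean zero and second moment at most $\chi$. Put $g(V)=\mathbb E\sum_{x\in V}(1-p_x)\mu_x$. By the Cauchy–Schwarz inequality,

$$\left|\mathbb E\,\Phi(R\cup V)-H(p)+g(V)\right|\le\sqrt{k\chi}\le1 .$$

Since $S\setminus R\subseteq X$, Lemma 1 gives $\Phi(R\cup W^-)\le\Phi(R\cup W)+2$. Hence $g(W^+)=g(W)-g(W^-)\le4$. Likewise $g(W^-)\le4$. ∇∇

Lemma 2 will be applied at a single extremal choice of $p$. Given $0<\eta\le1/4$, put

$$\Lambda=\ln(1/\eta),\qquad a_x=\ln(1/p_x),\qquad b_x=1-\sqrt{p_x}.$$

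Then $a_x\ge2b_x$, and for every set $T$,

$$\sum_{A\subseteq T}\ \prod_{x\in A}\left(\frac1{p_x}-1\right)=e^{a(T)}. \qquad (4)$$

*Lemma 3:* Let $\kappa>0$, and let $N$ be a continuous, nonnegative, coordinatewise nondecreasing function on $[0,1]^S$. There is a $p\in[\eta,1]^S$ with the following properties, where $X=\{x:p_x<1\}$.

i) $\eta\le a_x\le\Lambda$ for all $x\in X$.

ii) $h(S)\le\kappa N(1,\dots,1)+5\eta k+4b(S)$.

iii) Let $x\in X$ and $\lambda_x\geq0$. If lowering $b_x$ by $t$ lowers $N(b)$ by at least $\lambda_xt-o(t)$ as $t\downarrow0$, then $(1-p_x)\mu_x\ge\kappa\lambda_xa_x/2$.

*Proof:* Let $p$ maximize

$$\Psi(p)=H(p)-\kappa N(b)-3\sum_x\min(1-p_x,\eta)$$

on $[\eta,1]^S$. If $1-\eta<p_x<1$, raising $p_x$ increases $\Psi$, because $\mu_x\le2$. This proves i).

For $p^0=(\eta,\dots,\eta)$ we have

$$h(S)\le H(p^0)+2\eta k\le\Psi(p^0)+\kappa N(1,\dots,1)+5\eta k .$$

Moreover, $\Psi(p^0)\le\Psi(p)\le H(p)\le2\sum_x(1-p_x)\le4b(S)$. This proves ii).

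Raising $p_x$ lowers $H$ at rate $\mu_x$ and lowers $b_x$ at rate $1/(2\sqrt{p_x})$. It does not increase the last sum in $\Psi$. Maximality therefore gives $\mu_x\ge\kappa\lambda_x/(2\sqrt{p_x})$. Since $(1-p_x)/\sqrt{p_x}=2\sinh(a_x/2)\ge a_x$, iii) follows. ∇∇

## IV. AN UPPER BOUND FOR SEPARATED INPUTS

*Theorem 2:* Let $S$ be a $k$-element subset of $E^n$, and let $\Delta$ be the ratio of its largest to its smallest distance. Then

$$m(S)=O\left(\frac{k}{\ln(2+k/\Delta)}\right).$$

*Proof:* Since $m(S)\le2k$, we may assume that $k/\Delta$ exceeds a large constant. Scale $S$ so that its smallest distance is 1. Apply Lemma 3 with

$$\eta=(\Delta/k)^{1/5},\qquad N(b)=b(S),\qquad \kappa=17/\Lambda .$$

If $b(S)\le\eta k$, then ii) gives the result. Suppose instead that $b(S)>\eta k$, so that $a(X)\ge2\eta k$.

Fix $x_0\in S$ and let $g$ be a standard Gaussian vector. With probability at least $1/2$,

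$$\sum_{x\in X}a_x|g\cdot(x-x_0)|\le2\Delta\,a(X).$$

Condition on this event. The elements of $X$ with $|g\cdot(x-x_0)|\le4\Delta$ then have $a$-weight at least $\eta k\ge2\Lambda$. Order them by $g\cdot x$. Cut them into consecutive blocks of weight between $\Lambda$ and $2\Lambda$, discarding a remainder of weight less than $\Lambda$. There are at least $\ell=\eta k/(4\Lambda)$ blocks, and each is a wedge bounded by parallel hyperplanes.

Measure the length of a block by the range of $g\cdot x$ on it. The lengths add up to at most $8\Delta$, so at least half of the blocks have length at most $16\Delta/\ell$. Let $W$ be one of these, chosen uniformly.

For $x\ne z$, the unconditioned probability that $|g\cdot(x-z)|\le t$ is at most $t$. Hence

$$\Pr(x,z\in W)\le2\cdot\frac{16\Delta}{\ell}\cdot\frac2\ell=\frac{2^{10}\Delta\Lambda^2}{\eta^2k^2}.$$

By (4), $\chi$ is at most this bound times $\mathbb E\,e^{a(W)}\le\eta^{-2}$. So $k\chi\le2^{10}\eta\Lambda^2\le1$. Lemma 2 and iii), with $\lambda_x=1$, now give

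$$8\ge\frac\kappa2\,\mathbb E\,a(W)\ge\frac{17}2,$$

a contradiction. ∇∇

*Remarks:*

1. For fixed $n$ and $\gamma>0$, Theorems 1 and 2 give $m(S)=\Theta(k/\log k)$ for *every* set with $\Delta\le k^{1-\gamma}$. The square pixel grid is an example. The regular polygon, for which $\Delta$ is of order $k$, shows that $\gamma$ cannot be zero.

2. The same order holds with probability tending to one for $k$ independent samples from a fixed bounded density of bounded support, when $n\ge2$. In expectation only $O(k^{2/3})$ samples lie within $k^{-2/3}$ of another sample, and these cost two neurons each.

## V. CONSTRUCTION OF LARGE WEDGES

The wedges of Section IV have weight about $\Lambda$. To reach (1), a wedge must have weight about $\Lambda$ *per dimension* in each variety of a nested sequence, without being too heavy in any variety. Section V-A constructs such a wedge inside a given section. Section V-B chooses the section at random.

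### A. A Wedge for a Sequence of Subspaces

*Lemma 4:* Let $Z\subseteq S$ carry weights $0<a_x\le\Lambda$, and let $V_1\subseteq V_2\subseteq\cdots$ be finitely many subspaces of $E^d$. There are a wedge $W$ of $Z$ and subspaces $U_j\subseteq V_j$ such that

$$a(A)\le2\Lambda\,r(A)\quad\text{for all }A\subseteq W, \qquad (5)$$

$$a(W\cap U_j)\ge\Lambda\dim U_j,\qquad a\big((Z\cap V_j)\setminus U_j\big)<\Lambda d . \qquad (6)$$

*Proof:* We maintain a subspace $U$ and linear functionals $\varphi,\varphi'$ on it, both nonzero at every element of $Z\cap U$. The wedge $W_U$ that they define in $Z\cap U$ will satisfy (5) and $a(W_U)\ge\Lambda\dim U$. Initially $U=\{0\}$.

Let $V\supseteq U$ be a subspace, and put $Y=(Z\cap V)\setminus U$. Choose a functional $\psi$ on $V$ that vanishes on $U$ and at no element of $Y$. Extend $\varphi,\varphi'$ to $V$. Perturb $\varphi'$, keeping its signs on $Z\cap U$, so that the ratios $\varphi'(x)/\psi(x)$, $x\in Y$, are distinct. This is possible because no two inputs are parallel.

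For a large $K$, consider the pair $\varphi+K\psi$, $\varphi'+t\psi$ as $t$ decreases from $K$ to $-K$. Skip the finitely many $t$ at which the second functional vanishes at an input. The signs on $Z\cap U$ do not change. The set $Y_t\subseteq Y$ on which the two signs differ grows from $\varnothing$ to $Y$, one element at a time.

Suppose that $a(Y)\ge\Lambda d$, and let $r_U$ denote rank modulo $U$. Stop as soon as some nonempty $A_0\subseteq Y_t$ has $a(A_0)\ge\Lambda r_U(A_0)$. This happens at the latest when $Y_t=Y$. No such set existed before the last element entered, so every nonempty $A\subseteq Y_t$ has

$$a(A)\le\Lambda r_U(A)+\Lambda\le2\Lambda r_U(A).$$

Restrict the current pair to $U'=U+\mathrm{span}\,A_0$. Then $a(W_{U'})\ge\Lambda\dim U'$. Also (5) is preserved, because $r(A)\ge r(A\cap U)+r_U(A\setminus U)$.

Repeat this step with $V=V_1$ until $a(Y)<\Lambda d$, and call the resulting subspace $U_1$. Continue with $V_2$, and so on. Finally, extend to $V=E^d$ with $t=K$, which adds no element to the wedge. ∇∇

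### B. A Random Section of a Quantized Set

From now on, $S\subseteq\{0,\dots,q\}^n$ with $q\geq1$, and $D=dq$. Every input satisfies $\|x\|\le\|x\|_1\le D$. Define

$$\mathcal P=\{y\in[0,\infty)^S:\ y(A)\le r(A)\text{ for all }A\subseteq S\}.$$

The volume of the parallelepiped spanned by $v_1,\dots,v_j$ is written $\|v_1\wedge\cdots\wedge v_j\|$.

Two lemmas precede the construction. The first is a version of the normalization of Tyler [18] and Forster [19], in which integrality keeps the distortion quasi-polynomial.

*Lemma 5:* Let $y\in\mathcal P$. There are a positive definite matrix $B$ and a number $\delta\in(0,1)$, with $\ln(1/\delta)=O(\ln^2D)$, such that the unit vectors $u_x=Bx/\|Bx\|$ satisfy

$$\sum_xy_xu_xu_x^T\preceq8I,\qquad \delta\le\|Bx\|\le D,\qquad \|u_x\wedge u_z\|\ge\delta\quad(x\ne z). \qquad (7)$$

*Proof:* Put $K=D^5$. We first show that inputs lying within $K^{-1/2}$ of a $j$-dimensional subspace have rank at most $2j$. Form a matrix from $i$ independent such inputs. Its Gram determinant is a positive integer, so its singular values have product at least 1. All of them are at most $D^2$, and all but the $j$ largest are at most $\sqrt{d/K}\le D^{-2}$. Thus $i\le2j$.

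Starting from $I$, iterate the order-preserving map

$$Q\mapsto Q^+=I+\frac18\sum_xy_xc_x\,xx^T,\qquad c_x=\frac1{x^TQ^{-1}x}.$$

The iterates increase. Fix one of them, $Q$, and let $\nu(t)$ count its eigenvalues that are at least $t$, where $t\ge1$. An input with $c_x\ge tK$ lies within $K^{-1/2}$ of the span of the corresponding eigenvectors. Such inputs therefore have total $y$-weight at most $2\nu(t)$.

Let $P$ project onto the eigenvectors with eigenvalues at least $tK^2$. Multiply $Q\preceq Q^+$ by $PQ^{-1}$ and take traces. The quantity $c_x\,x^TPQ^{-1}x$ is always at most 1, and it is at most $D^2/K$ when $c_x<tK$. Hence

$$\nu(tK^2)\le\frac d{K^2}+\frac18\left(2\nu(t)+\frac{dD^2}K\right)\le\frac{\nu(t)}4+\frac12 .$$

Since $\nu$ is integer-valued, $\nu(tK^2)\le\nu(t)/2$. So all eigenvalues of all iterates are at most $K_1=K^{2\log_2 2d}$.

The iterates thus converge to a fixed point $Q$. Put $B=Q^{-1/2}$. The fixed-point equation reads $I=Q^{-1}+\frac18\sum_x y_xu_xu_x^T$. The eigenvalues of $B$ lie in $[K_1^{-1/2},1]$, and distinct inputs have $\|x\wedge z\|\ge1$. So (7) holds with $\delta=1/(K_1D^2)$. ∇∇

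The second lemma uses determinantal sampling. The projection identity in its proof is of a standard kind [20]. Write $u_{x|z}=u_x-(u_x\cdot u_z)u_z$, and fix $\epsilon=2^{-16}$.

*Lemma 6:* In the setting of Lemma 5, there is a random independent set $J\subseteq S$ with the following properties. Let $\Pi$ be the orthogonal projection onto $\{u_z:z\in J\}^\perp$. Then, for all $x$ and all $z\ne z'$,

$$\tfrac34\epsilon y_z\le\Pr(z\in J)\le\epsilon y_z,\qquad \Pr(z,z'\in J)\le\epsilon^2y_zy_{z'}, \qquad (8)$$

$$\mathbb E\left[\mathbf 1[z\in J]\,\|u_{x|z}-\Pi u_x\|^2\right]\le16\epsilon^2y_z\|u_{x|z}\|^2. \qquad (9)$$

*Proof:* Choose $J$ with probability proportional to $\|\bigwedge_{z\in J}u_z\|^2\prod_{z\in J}\epsilon y_z$. Put $\Gamma=(I+\epsilon\sum_x y_xu_xu_x^T)^{-1}$, so that $(1+8\epsilon)^{-1}I\preceq\Gamma\preceq I$.

Expand $\det(\Gamma^{-1}+\sum_{i\le j}t_iv_iv_i^T)$ by the Cauchy–Binet formula and take the coefficient of $t_1\cdots t_j$. This gives

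$$\mathbb E\|\Pi v_1\wedge\cdots\wedge\Pi v_j\|^2=\|\Gamma^{1/2}v_1\wedge\cdots\wedge\Gamma^{1/2}v_j\|^2 .$$

Adjoining a new element $z$ to a set multiplies its probability by $\epsilon y_z\|\Pi u_z\|^2$. Therefore

$$\Pr(z\in J)=\epsilon y_z\,\mathbb E\|\Pi u_z\|^2,\qquad \Pr(z,z'\in J)=\epsilon^2y_zy_{z'}\,\mathbb E\|\Pi u_z\wedge\Pi u_{z'}\|^2,$$

and (8) follows. In the same way,

$$\mathbb E\left[\mathbf 1[z\in J]\,\|\Pi u_x\|^2\right]=\epsilon y_z\,\mathbb E\|\Pi u_z\wedge\Pi u_x\|^2\ge\frac{\epsilon y_z\|u_{x|z}\|^2}{(1+8\epsilon)^2}.$$

If $z\in J$, then $\Pi u_x=\Pi u_{x|z}$, so $\|u_{x|z}-\Pi u_x\|^2=\|u_{x|z}\|^2-\|\Pi u_x\|^2$. Together with (8), this proves (9). ∇∇

*Definition 3:* The *robust rank* $r^*(A)$ is the least rank of a set obtained from $A$ by deleting at most $k^{1/10}$ elements.

*Proposition 1:* There is an absolute constant $C$ with the following property. Let $\ln k\ge C\ln^4D$, and let $y\in\mathcal P$ have all $y_x\le k^{-9/10}$. Then there is a random vector $w$ whose section $Z=\{x\in S:w\cdot x=0\}$ satisfies

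$$\Pr(A\subseteq Z)\le k^{-2r(A)/3}\quad\text{for all }A\subseteq S, \qquad (10)$$

$$\mathbb E\,r^*(Z\cap T)\ge2^{-38}q^{-2}\,y(T)\quad\text{whenever }y(T)\ge1. \qquad (11)$$

An isotropic random hyperplane may miss most of the tight clusters of $S$. The proof steers the hyperplane through a random selection of clusters, while keeping it random inside each of them.

*Proof:* Take $B,\delta,u_x,J,\Pi$ from Lemmas 5 and 6, and put

$$\tau=\delta/32,\qquad \theta=\tau^2\delta/(324d).$$

Let $j_0$ be the least integer with $2^{-j_0}<\delta/2$, and put $y_0=\theta^{j_0}/2$. Then $\ln(1/y_0)=O(\ln^4D)$, so all $y_x\le y_0$ if $C$ is large.

*Step 1: Clusters.* We partition $S$, apart from a set of $y$-weight at most $1/2$, into clusters $\mathcal C$. Each has $y(\mathcal C)\ge y_0$ and a radius $\beta\ge\delta/2$ such that:

- the vectors $u_x$, $x\in\mathcal C$, lie in a ball of radius $\beta$;
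- those in any ball of radius $\beta/2$ have weight at most $\theta y(\mathcal C)$.

While the remaining elements have weight more than $1/2$, let $g_j$ be the largest remaining weight in a closed ball of radius $2^{-j}$. Then $g_0>1/2$. Also $g_{j_0}\le y_0$, since the $u_x$ are at least $\delta$ apart. So there is a first $j<j_0$ with $g_{j+1}\le\theta g_j$, and it has $g_j\ge y_0$. Remove the contents of a ball attaining $g_j$ as the next cluster.

Put $v_x=(\Pi+\tau I)u_x$, and let $s_{xx'}$ be the sine of the angle between $v_x$ and $v_{x'}$. By (7),

$$\tau\le\|v_x\|\le2,\qquad s_{xx'}\ge\tau^2\delta/4\quad(x\ne x'). \qquad (12)$$

Call an ordered pair $(z,x)$ in one cluster *good* if $z\in J$ and $\|u_{x|z}-\Pi u_x\|\le\beta/16$. We have $\|u_{x|z}\|\le2\beta$. So, by (8), (9), and Markov's inequality, the pair is good with probability at least $\frac34\epsilon y_z-2^{14}\epsilon^2y_z=\epsilon y_z/2$.

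For $x\in\mathcal C$, define

$$\alpha_x=\frac{y_x}{y(\mathcal C)}\,\#\{z:(z,x)\text{ is good}\},$$

and put $\alpha_x=0$ outside the clusters. Every clustered $x$ then satisfies

$$\epsilon y_x/2\le\mathbb E\alpha_x\le\epsilon y_x,\qquad \alpha_x\le dy_x/y_0. \qquad (13)$$

*Step 2: Few directions are nearly parallel.* Fix $J$, $z\in J$, and $x'\in S$. Suppose that $(z,x)$ is good and $s_{xx'}\le1/24$. Then $\|v_x-u_{x|z}\|\le\beta/8$ and $\|v_x\|\le3\beta$. It follows that $u_x$ lies within $\beta/4$ of $\mathrm{span}(u_z,v_{x'})$.

A disc of radius $\beta$ is covered by 81 discs of radius $\beta/4$. Hence all such $u_x$ lie in 81 balls of radius $\beta/2$, and their weight is at most $81\theta y(\mathcal C)$. Summing over the at most $d$ elements of $J$ and using (12),

$$\sum_{x\ne x'}\frac{\alpha_x(u_x\cdot u_{x'})^2}{s_{xx'}}\le1+24\sum_x\alpha_x(u_x\cdot u_{x'})^2 .$$

By (8), $\mathbb E[\alpha_x\alpha_{x'}]$ is at most $\epsilon^2y_xy_{x'}$, plus $\epsilon y_xy_{x'}/y(\mathcal C)$ if both elements lie in the same cluster $\mathcal C$. So, by (7),

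$$\mathbb E\left[\alpha_{x'}\sum_{x\ne x'}\frac{\alpha_x(u_x\cdot u_{x'})^2}{s_{xx'}}\right]\le\epsilon y_{x'}\big(1+24(8\epsilon+1)\big)\le49\epsilon y_{x'} . \qquad (14)$$

*Step 3: The hyperplane.* Put $M=\lceil k^{2/3}\rceil\ge2D$ and $L=DM/(\delta\tau)$. Independently of $J$ and of each other, take a standard Gaussian vector $g$ and a uniform $\zeta\in\{-M,\dots,M\}^d$. Define

$$\xi=LB(\Pi+\tau I)g,\qquad w=\lfloor\xi\rfloor+\zeta,$$

with rounding in each coordinate. Rounding changes $\xi\cdot x$ by at most $D\le M/2$.

For a set $A$, choose $r(A)$ coordinates on which it has full rank. Given everything else, at most one value of $\zeta$ on these coordinates gives $A\subseteq Z$. This proves (10).

Now condition on $J$. The variable $\xi\cdot x=L\|Bx\|\,g\cdot v_x$ is a centered Gaussian, with standard deviation $\sigma_x\in[DM,2DL]$. Let $\zeta_0$ be the coordinate of $\zeta$ that multiplies the constant input 1. Fix the other coordinates. Their contribution $c$ to $\zeta\cdot x$ has $|c|\le(D-1)M$.

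If $|\xi\cdot x+c|\le M/2$, exactly one allowed value of $\zeta_0$ puts $x$ in $Z$. On this interval, the Gaussian density is at least $0.24/\sigma_x$. Hence

$$\pi_x:=\Pr(x\in Z\mid J)\ge\frac1{13\sigma_x}.$$

Next, let $x\ne x'$ differ in coordinate $i$, and fix all of $\zeta$ except $\zeta_0,\zeta_i$. For each $\xi$, at most one pair $(\zeta_0,\zeta_i)$ puts both inputs in $Z$. No allowed pair does so unless $\xi\cdot x$ and $\xi\cdot x'$ lie in two fixed intervals of length $5qM$. Their joint density is at most $1/(2\pi\sigma_x\sigma_{x'}s_{xx'})$. Since $25<8\pi$,

$$\Pr(x,x'\in Z\mid J)\le\frac{q^2}{\sigma_x\sigma_{x'}s_{xx'}}\le\frac{169q^2\pi_x\pi_{x'}}{s_{xx'}} . \qquad (15)$$

*Step 4: Rank.* Put $\omega_x=\alpha_x\mathbf 1[x\in Z]/\pi_x$. If $C$ is large, (13) gives

$$\omega_x\le k^{-9/10}Me^{O(\ln^4D)}\le k^{-1/5}.$$

Let $y(T)\ge1$. At least half of this weight is clustered, so $\mathbb E\,\omega(T)\ge\epsilon y(T)/4$. Define

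$$\Omega=\sum_{x,x'\in T}\omega_x\omega_{x'}(u_x\cdot u_{x'})^2 .$$

The diagonal terms add up to at most $\omega(T)$. By (13)–(15),

$$\mathbb E\,\Omega\le(1+169\cdot49q^2)\,\epsilon y(T)\le q^2y(T).$$

Let $A$ be obtained from $Z\cap T$ by deleting at most $k^{1/10}$ elements. The matrix $\sum_{x\in A}\omega_xu_xu_x^T$ has rank at most $r(A)$ and trace at least $\omega(T)-k^{-1/10}$. Its squared eigenvalues add up to at most $\Omega$. Sum the inequality $1\ge2t\lambda-t^2\lambda^2$ over its nonzero eigenvalues $\lambda$, and minimize over $A$. For every $t>0$, this gives

$$r^*(Z\cap T)\ge2t\big(\omega(T)-k^{-1/10}\big)-t^2\Omega .$$

For large $C$ we have $k^{-1/10}\le\epsilon/8$. The expectation of the right side is then at least $(t\epsilon/4-t^2q^2)y(T)$. Taking $t=\epsilon/(8q^2)$ proves (11). ∇∇

## VI. AN UPPER BOUND FOR QUANTIZED INPUTS

*Theorem 3:* There is an absolute constant $C$ such that every $k$-element set $S\subseteq\{0,\dots,q\}^n$ with $\ln k\ge C\ln^4((n+1)q)$ satisfies

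$$\frac{\rho(S)}{3\log_2 2k}\le m(S)\le Cq^2\,\frac{\rho(S)}{\ln k}.$$

*Proof:* The lower bound is Theorem 1. For the upper bound, fix $f$ and write $\rho=\rho(S)$. Put

$$\eta=k^{-1/30},\qquad \kappa=2^{44}q^2/\Lambda,\qquad s=1+\ln2d .$$

For large $C$, we have $2d^2\ln k\le k^{1/30}$. Define

$$N(b)=\min_{y\in\mathcal P}\left(\sum_{x:\,b_x\ne0}|b_x|^sy_x^{1-s}\right)^{1/s}, \qquad (16)$$

where a term with $y_x=0$ is infinite. The sum is jointly convex in $(b,y)$. Hence $N^s$ is a finite convex function of $b$, and $N$ is continuous. It is nondecreasing on $[0,1]^S$. The choice $y_x=1/\rho$ gives

$$N(1,\dots,1)\le\rho(k/\rho)^{1/s}\le\rho d^{1/s}\le e\rho .$$

Take $p,X,a,b$ from Lemma 3. We will show that $b(S)\le d\eta k$. Part ii) of that lemma then gives

$$h(S)\le e\kappa\rho+9d\eta k=O(q^2\rho/\ln k),$$

because $\rho\ge k/d$. We may assume that $X\ne\varnothing$.

*Step 1: A nested sequence of varieties.* This step is the standard description of an optimal base of a polymatroid [21]. Let $y$ attain (16), with $y=0$ off $X$, and put $t_x=b_x/y_x$ for $x\in X$.

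Call $A\subseteq X$ *tight* if $y(A)=r(A)$. By submodularity of rank, unions and intersections of tight sets are tight. Every $x\in X$ lies in a tight set, since otherwise $y_x$ could be raised. If $z$ lies in the smallest tight set containing $x$, a little weight can be moved from $z$ to $x$ within $\mathcal P$. Minimality in (16) then forces $t_z\ge t_x$.

Consequently, every level set $T=\{x\in X:t_x\ge t\}$ is tight. Since $y>0$ on $X$, tightness also implies $X\cap\mathrm{span}\,T=T$.

The highest nonempty level set has $y$-weight at least 1, and $N(b)^s=\sum_x y_xt_x^s$. So every $t_x\le N(b)$, and $b(S)\le dN(b)$. It remains to show that $N(b)\le\eta k$. Suppose not.

Put $\lambda_x=(t_x/N(b))^{s-1}$. Differentiating the expression in (16) with $y$ held fixed shows that these numbers satisfy the hypothesis of Lemma 3 iii). Since $t_x\le N(b)$, we have $\sum_x y_x\lambda_x\ge1$.

Let $X'=\{x\in X:t_x\ge N(b)/e\}$. The elements outside $X'$ contribute at most $de^{1-s}=1/2$ to the last sum. Let $T_1\subset T_2\subset\cdots$ be the nonempty level sets contained in $X'$. There are $c_j>0$ such that

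$$\lambda\,\mathbf 1_{X'}=\sum_jc_j\mathbf 1_{T_j},\qquad \sum_jc_j\,y(T_j)\ge\frac12 . \qquad (17)$$

*Step 2: A random wedge.* On $X'$ we have $y_x\le e/(\eta k)\le k^{-9/10}$. Apply Proposition 1 to $y\mathbf 1_{X'}$ to obtain $Z$. Then apply Lemma 4 to $Z\cap X$, with the weights $a_x$ and the subspaces $V_j=\mathrm{span}\,T_j$. The resulting $W$ is a wedge of a section of $X$, and hence a wedge of $X$.

By (6), fewer than $\Lambda d/\eta\le k^{1/10}$ elements of $Z\cap T_j$ lie outside $U_j$. So $\dim U_j\ge r^*(Z\cap T_j)$. Also $W\cap U_j\subseteq T_j$. By (6) and (11),

$$\mathbb E\,a(W\cap T_j)\ge2^{-38}q^{-2}\Lambda\,y(T_j). \qquad (18)$$

*Step 3: The second moment.* By (5), $|W|\le2\Lambda d/\eta$. Every $A\subseteq W$ with $|A|\ge2$ has some rank $i\ge2$. It lies in one of at most $|W|^i$ sets of the form $W\cap\mathrm{span}(x_1,\dots,x_i)$, with $x_1,\dots,x_i\in W$. By (5), each of these sets has $a$-weight at most $2\Lambda i$.

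In (2), bound one factor $\Pr(A\subseteq W)$ by (10), and write the other as an expectation over $W$. By (4),

$$\chi\le\sum_{i\ge2}\left(\frac{2\Lambda d}{\eta}\cdot\eta^{-2}\cdot k^{-2/3}\right)^i\le\sum_{i\ge2}k^{-8i/15}\le\frac1k .$$

Lemma 2, Lemma 3 iii), (17), and (18) now give

$$8\ge\frac\kappa2\,\mathbb E\sum_{x\in W}\lambda_xa_x\ge\frac\kappa2\sum_jc_j\,\mathbb E\,a(W\cap T_j)\ge\frac{2^{-38}\kappa\Lambda}{4q^2}=16,$$

a contradiction. ∇∇

*Corollary 1:* For fixed $q$, under the hypothesis of Theorem 3, the number of hidden neurons needed for arbitrary dichotomies is also $\Theta(\rho(S)/\log k)$ for rectified linear neurons and for logistic neurons.

*Proof:* After a small shift of the thresholds, a signum neuron can be reproduced on $S$ by two rectified linear neurons. It can also be approximated arbitrarily well by one logistic neuron, after rescaling the output. This gives the upper bounds.

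For the lower bounds, take $A,t,r$ as in Theorem 1. Rectified linear neurons have at most $(2k)^{mr}$ activation patterns on $A$. For each pattern, the output is linear in $mr+1$ parameters. So again $2^t\le(2k)^{3mr}$.

For logistic neurons, we use the substitution of [22]. On $A$, every affine function agrees with an affine function of $r-1$ fixed coordinates. Take as variables the output weights and the exponentials of the negated hidden weights. There are $P=mr+m+1\le3mr$ variables. After positive denominators are cleared, each output is a polynomial of degree at most $qP$.

If $t<P$, then $m>\rho(S)/3$. Otherwise, Warren's theorem [23] applies: $t\ge P$ polynomials of degree at most $\ell$ in $P$ variables have at most $(4e\ell t/P)^P$ strict sign patterns. Thus $2^t\le(4eqk)^{3mr}$. ∇∇

*Remarks:*

1. For fixed $q$, Theorem 3 and the matroid partition algorithm estimate $m(S)$ within a constant factor in polynomial time.

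2. By the count in Theorem 1, all but a fraction $2^{-\rho/2}$ of the dichotomies need at least half of the stated lower bound. On every set covered by Theorem 3 with $q$ fixed, the hardest dichotomy is therefore within a constant factor of a typical one.

3. The sets attaining the density are closed under union, by submodularity. So $\rho(S)=k/r(S)$ whenever the affine symmetries of $S$ act transitively. For example, every sufficiently large binary linear code has $m(S)=\Theta(k/(r(S)\log k))$, where $r(S)$ is its real affine rank. The same holds for a sufficiently large set consisting of all binary vectors of one weight.

## VII. CONCLUSION

The number of hidden neurons that a large quantized input set requires for classification has been shown to be, up to constants, its density divided by the logarithm of its size.

The result can also be read as a statement about a fixed size MLP. Fix $q$, let $\ln m\ge C\ln^4((n+1)q)$ with $C$ sufficiently large, and let $S\subseteq\{0,\dots,q\}^n$ be arbitrary. The largest subset of $S$ on which $m$ hidden neurons realize every dichotomy has size

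$$\Theta\left(\min_{T\subseteq S}\big\{|S\setminus T|+r(T)\,m\ln m\big\}\right). \qquad (19)$$

To see the upper bound, let $A$ be such a subset. Theorem 1 gives $|A|\le3dm\log_2 2|A|$, so $\ln|A|=O(\ln m)$ and $\rho(A)=O(m\ln m)$. For every $T$, we have $|A|\le|S\setminus T|+\rho(A)r(T)$.

For the lower bound, put $j=\lfloor m\ln m/(Cq^2)\rfloor$. By the matroid union theorem [15], some union $A$ of $j$ independent subsets of $S$ has exactly $\min_T\{|S\setminus T|+j\,r(T)\}$ elements. Its density is at most $j$. Then $m$ neurons suffice for $A$, by Theorem 3 if $|A|>m$ and by [1] otherwise.

The upper bounds given here are existence results and do not supply an efficient training algorithm. It also remains open whether the factor $q^2$ can be removed from Theorem 3, and how far its quasi-polynomial size condition can be lowered.
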